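# Canonical Operators and Decidability for Iterated Revision in Epistemic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study universal postulates that relate, by membership and inclusion, the belief sets reachable from one epistemic state. Signatures are finite and operators are syntax-independent. We give a finite list of operators such that a set of two-step postulates is compatible with the AGM and Darwiche–Pearl postulates, for all signatures and all prior total preorders, if and only if an operator of the list satisfies it. Exactly 168 Darwiche–Pearl methods for revising total preorders can be axiomatized by postulates of this form, whatever their depth. Entailment from finitely many such postulates is decidable given the AGM postulates and the first two Darwiche–Pearl postulates, and also for a class of stable credibility-limited operators. It becomes undecidable if either of those two postulates is dropped, and it is undecidable for iterated credibility-limited revision in the sense of Booth et al.

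## 1 Introduction

Belief change theory advances by proposing postulates. The postulates for revision by Alchourrón, Gärdenfors and Makinson [1] (AGM) were supplemented with postulates for iteration by Darwiche and Pearl [7] (DP). Hansson et al. [12] weakened them so that an agent may reject information that is not credible, and Booth et al. [3] gave iteration postulates for such agents. Epistemic spaces [21] provide a common framework for these approaches.

Every proposal raises the same questions. Can the new postulates be satisfied together with the old ones? Which operators do they single out? What do they imply? These questions are usually answered one postulate at a time. For instance, Sauerwald [16] shows that credibility-limited revision is incompatible with AGM revision once inconsistent inputs are permitted. He then finds replacement postulates that both kinds of revision satisfy. Sauerwald and Thimm [20] determine the spaces in which AGM operators exist and leave iteration postulates to future work.

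We treat these questions for a whole language of postulates at once (Definition 1). It contains the AGM and DP postulates, the postulates of [16], and the iteration postulates of [3] recalled below. Our starting point is that, under the first two DP postulates, an AGM operator keeps all its postulates when worlds are merged. The main contributions are:

- **[Canonical Operators]** We define 672 tables of revision rules. A set of two-step postulates is satisfiable by DP operators, for all signatures and all prior total preorders, exactly if it is satisfied by an operator that uses one table for consistent states and one for inconsistent states. For finite sets this is decidable (Theorem 11).
- **[Axiomatizability]** Exactly 168 DP methods for revising total preorders are axiomatizable in our language, even with infinitely many postulates of unbounded depth (Theorem 12). Natural, restrained and lexicographic revision [5, 4, 14] are three of them.
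- **[Decidability]** For operators that satisfy vacuity and are *stable*, entailment from finitely many postulates of any depth is decidable. A postulate with $k\ge1$ formula variables needs to be checked only on signatures with at most $k$ atoms (Theorem 14). This covers all DP operators.
- **[Undecidability]** For iterated credibility-limited revision, a fixed finite set of two-step postulates has a set of consequences that is not recursively enumerable. The same holds for DP revision without its first or without its second postulate (Theorem 16).

The closest earlier work is the following. Turán and Yaggie [23] formalize postulates for single-step revision and prove that certain classes of operators are not characterizable. Chandler and Booth [6] characterize natural, restrained and lexicographic revision jointly by independence and neutrality conditions. We assume no such conditions. Invariance under bijections of worlds is studied in [11], and checking postulates on a given belief change in [18]. The Turing completeness result of [17] concerns what a single operator can compute, not what postulates entail. Two of our methods come from elsewhere: deciding satisfiability through homogeneous models goes back to Ramsey [15], and Geist and Endriss [8] use a preservation theorem to reduce questions in social choice to small domains.

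Sections 2 and 3 give the background, and Section 4 introduces postulates and coarsenings. Section 5 treats canonical operators and Section 6 treats entailment. The appendix proves a combinatorial lemma.

One remark on scope is in order. Our postulates are universal and do not mention particular atoms. Unlike those of [23], they cannot use $\mathrm{Cn}(\alpha)$ as a belief set. The positive results make no claim about richer languages.

## 2 Background

A signature $\Sigma$ is a non-empty finite set of atoms, $\mathcal L$ is its propositional language, and $\Omega$ is its set of interpretations, or *worlds*. We write $[\![\alpha]\!]$ for the set of models of $\alpha$ and $K+\alpha$ for $\mathrm{Cn}(K\cup\{\alpha\})$. Formulas are identified with their sets of models when convenient. A set $B$ *decides* a set $A$ if $B\subseteq A$ or $B\cap A=\emptyset$.

Let $\preceq$ be a total preorder on a finite set, with strict part $\prec$ and symmetric part $\simeq$. The elements of $\min(X,\preceq)$ are the *best* elements of $X$. The classes of $\simeq$ are the *levels*, numbered $0,1,\dots$ from the best one.

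For a map $u$ on the domain of $\preceq$, the *image* $u(\preceq)$ is a total preorder on the range of $u$. It compares $p$ and $q$ as $\preceq$ compares the best elements of $u^{-1}(p)$ and $u^{-1}(q)$. Composition of maps is written by juxtaposition, and $(vu)(\preceq)=v(u(\preceq))$ holds.

## 3 Background on Iterated Revision for Epistemic Spaces

An *epistemic space* $\langle\mathcal E,\mathrm{Bel}\rangle$ consists of a non-empty set of states and a map that gives each state a deductively closed, possibly inconsistent, set of formulas [21, 16]. We write $[\![\Psi]\!]$ for the set of models of $\mathrm{Bel}(\Psi)$. An *operator* is a function $\circ:\mathcal E\times\mathcal L\to\mathcal E$.

Throughout, operators are syntax-independent: $\alpha\equiv\beta$ implies $\Psi\circ\alpha=\Psi\circ\beta$. Hence we may write $\Psi\circ A$ for $A\subseteq\Omega$, and $\Psi\circ\sigma$ for a finite sequence $\sigma$ of inputs. A set $B$ is *credible* in $\Psi$ if $\emptyset\ne[\![\Psi\circ B]\!]\subseteq B$.

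**AGM and DP Revision.** An operator $*$ satisfies the AGM postulates (R1)–(R6) if and only if every state has a total preorder $\preceq_\Psi$ on $\Omega$ such that
$$[\![\Psi*A]\!]=\min(A,\preceq_\Psi)\quad\text{and}\quad[\![\Psi]\!]\in\{\emptyset,\min(\Omega,\preceq_\Psi)\}$$
[7, 16]. This preorder is unique. A *DP operator* is an AGM operator that also satisfies:

- (DP1) If $\beta\models\alpha$, then $\mathrm{Bel}(\Psi*\alpha*\beta)=\mathrm{Bel}(\Psi*\beta)$.
- (DP2) If $\beta\models\neg\alpha$, then $\mathrm{Bel}(\Psi*\alpha*\beta)=\mathrm{Bel}(\Psi*\beta)$.
- (DP3) If $\alpha\in\mathrm{Bel}(\Psi*\beta)$, then $\alpha\in\mathrm{Bel}(\Psi*\alpha*\beta)$.
- (DP4) If $\neg\alpha\notin\mathrm{Bel}(\Psi*\beta)$, then $\neg\alpha\notin\mathrm{Bel}(\Psi*\alpha*\beta)$.

For AGM operators, these are equivalent, one by one, to the following conditions on the prior ${\preceq}={\preceq_\Psi}$ and the posterior ${\preceq'}={\preceq_{\Psi*A}}$ [7]:

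- (CR1) $\preceq$ and $\preceq'$ agree on $A$.
- (CR2) $\preceq$ and $\preceq'$ agree on $\Omega\setminus A$.
- (CR3) If $x\in A$, $y\notin A$ and $x\prec y$, then $x\prec' y$.
- (CR4) If $x\in A$, $y\notin A$ and $x\preceq y$, then $x\preceq' y$.

A DP operator is *rich* if every total preorder on $\Omega$ equals $\preceq_\Psi$ for some $\Psi$. This is the domain assumption of [6]. Note that $\Psi*\top$ is consistent, $\Psi*\bot$ is inconsistent, and both have the preorder $\preceq_\Psi$.

**Credibility-Limited Revision.** Suppose that all states are consistent. An operator satisfies the postulates (CL1)–(CL6) if and only if every state has a set $C_\Psi\subseteq\Omega$ and a total preorder $\preceq_\Psi$ on $C_\Psi$ such that $[\![\Psi]\!]=\min(C_\Psi,\preceq_\Psi)$ and
$$[\![\Psi\circ A]\!]=\begin{cases}\min(A\cap C_\Psi,\preceq_\Psi)&\text{if }A\cap C_\Psi\neq\emptyset\\ [\![\Psi]\!]&\text{otherwise}\end{cases}$$
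[3]. The iteration postulates of Booth et al., as presented in [19], are:

- (CLDP1) If $\beta\models\alpha$ and $\beta$ is credible in $\Psi$, then $\mathrm{Bel}(\Psi\circ\alpha\circ\beta)=\mathrm{Bel}(\Psi\circ\beta)$.
- (CLDP2) If $\beta\models\neg\alpha$ and $\alpha,\beta$ are credible in $\Psi$, then $\mathrm{Bel}(\Psi\circ\alpha\circ\beta)=\mathrm{Bel}(\Psi\circ\beta)$.
- (CLP) If $\neg\alpha\notin\mathrm{Bel}(\Psi\circ\beta)$ and $\alpha,\beta$ are credible in $\Psi$, then $\alpha\in\mathrm{Bel}(\Psi\circ\alpha\circ\beta)$.
- (CLCD) If $\beta\models\neg\alpha$, and $\alpha$ but not $\beta$ is credible in $\Psi$, then $\beta$ is not credible in $\Psi\circ\alpha$.

Extended credibility-limited revision [16] includes both AGM revision and credibility-limited revision. All its operators satisfy *vacuity*: if $\mathrm{Bel}(\Psi)+\alpha$ is consistent, then it equals $\mathrm{Bel}(\Psi\circ\alpha)$.

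## 4 Observations on Postulates and Coarsenings

**Definition 1 (Postulate).** A *formula term* is a Boolean combination of formula variables, $\top$ and $\bot$. *Belief terms* are built from the expressions $\mathrm{Bel}(\Psi\circ\tau_1\circ\dots\circ\tau_j)$ by forming $K+\tau$ and $K\cap K'$. Here $j\ge0$, the $\tau$'s are formula terms, and $\Psi$ is a fixed state variable. A *postulate* is a Boolean combination of statements
$$\tau\models\tau',\qquad\tau\in K,\qquad K\subseteq K'.$$
Its *depth* is the largest $j$ that occurs in it. A *two-step* postulate has depth at most two.

An operator *satisfies* a postulate if the postulate is true for all values of its variables. A *model* of a set $P$ of postulates is an operator, over any signature and any space, that satisfies all of $P$. We say that $P$ *entails* $Q$ if every model of $P$ satisfies $Q$.

Equality, consistency and credibility are expressible. Thus all postulates of Section 3 and of [16] are two-step postulates, and so are, for instance, the principles (β1) and (β2) of [2].

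**Definition 2 (Stability).** An operator is *stable* if the following holds for all $\Psi$ and $B$. Let $\sigma,\sigma'$ be possibly empty sequences of inputs that are decided by $B$. If $B$ is credible in $\Psi\circ\sigma$ and in $\Psi\circ\sigma'$, then $[\![\Psi\circ\sigma\circ B]\!]=[\![\Psi\circ\sigma'\circ B]\!]$.

Stability is expressed by one postulate for each pair of lengths of $\sigma$ and $\sigma'$. It follows from (DP1) and (DP2) by induction.

**Definition 3 (Coarsening).** Let $\circ$ be an operator over $\Sigma$, let $\Psi_0$ be a state, and let $\pi:\Omega\to\Omega'$ be a surjection onto the worlds of a signature $\Sigma'$. The *coarsening* at $\Psi_0$ along $\pi$ is the following operator $\circ'$ over $\Sigma'$. Its states are $\Psi_0$ and all states reachable from $\Psi_0$ by inputs of the form $\pi^{-1}(A)$. We set
$$[\![\Phi]\!]'=\pi([\![\Phi]\!]),\qquad \Phi\circ'A=\Phi\circ\pi^{-1}(A).$$

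**Lemma 4.** *Let $\circ$ be stable and satisfy vacuity. A postulate is true in a coarsening for values $\Phi,A_1,\dots,A_k$ if and only if it is true for $\circ$ and the values $\Phi,\pi^{-1}(A_1),\dots,\pi^{-1}(A_k)$. In particular, coarsenings satisfy all postulates that $\circ$ satisfies.*

*Proof.* Call the sets $\pi^{-1}(\omega')$ *cells*. A cell $Z$ decides every input $\pi^{-1}(A)$. By stability, $[\![\Phi\circ Z]\!]$ is therefore the same set $R_Z$ for all states $\Phi$ of the coarsening in which $Z$ is credible. Put $R_Z=\emptyset$ if there is no such state. Call $X\subseteq\Omega$ *saturated* if $X\cap Z\in\{\emptyset,R_Z\}$ for every cell $Z$.

Let $\Phi$ be a state of the coarsening with $[\![\Phi]\!]\cap Z\neq\emptyset$. Vacuity gives $[\![\Phi\circ Z]\!]=[\![\Phi]\!]\cap Z$. So $Z$ is credible in $\Phi$, and $[\![\Phi]\!]\cap Z=R_Z$. Thus $[\![\Phi]\!]$ is saturated.

Saturated sets are closed under union and under intersection with sets $\pi^{-1}(A)$, and taking images under $\pi$ commutes with both operations. By induction, the model set of a belief term for $\circ$ is saturated, and its image is the model set of that term for $\circ'$. The value of a formula term for $\circ$ is the preimage of its value for $\circ'$.

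For saturated $X$ and $Y$, we have $X\subseteq Y$ iff $\pi(X)\subseteq\pi(Y)$. Moreover, $X\subseteq\pi^{-1}(A)$ iff $\pi(X)\subseteq A$, and $\pi^{-1}(A)\subseteq\pi^{-1}(A')$ iff $A\subseteq A'$. So all three kinds of statement have the same truth value on both sides. ∎

In particular, a coarsening of a DP operator is a DP operator. It assigns the preorder $\pi(\preceq_\Phi)$ to $\Phi$.

**Lemma 5.** *Let $\circ$ be stable and satisfy vacuity, and let $|\Sigma|>k\ge1$. If $\circ$ violates at $\Psi$ a postulate with at most $k$ formula variables, then so does some coarsening at $\Psi$ to a signature with $k$ atoms.*

*Proof.* The violating values generate a partition of $\Omega$ with at most $2^k$ blocks. Refine it to exactly $2^k$ blocks, take these as cells, and apply Lemma 4. ∎

## 5 Canonical Revision Operators

### 5.1 Defining Canonical Operators

Let $\preceq$ be a total preorder on $\Omega$ with a designated best world $\omega$, and let $\emptyset\ne A\ne\Omega$. We distinguish four *situations*:

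- (I) All best worlds are in $A$.
- (II) Some but not all best worlds are in $A$, and $\omega\in A$.
- (III) Some but not all best worlds are in $A$, and $\omega\notin A$.
- (IV) No best world is in $A$.

Consider the level of the best worlds of $A$ and the level of the best worlds of $\Omega\setminus A$. One of these numbers is $0$, and we let $h$ be the larger one.

We use three *modes* of ordering a set of worlds. Mode nat keeps $\preceq$. Mode res keeps $\preceq$ but breaks ties in favour of $A$. Mode lex puts the worlds in $A$ first and keeps $\preceq$ inside $A$ and inside its complement.

**Definition 6 (Rules and Tables).** A *rule* (cut, head, tail) produces a total preorder with three consecutive parts:

1. the best worlds of $A$, as one level;
2. the remaining worlds whose level satisfies the cut, ordered in the head mode;
3. all other worlds, ordered in the tail mode.

The following rules are *permitted*. No level satisfies the cut "none".

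| cut | head | tail | situations |
|---|---|---|---|
| none | nat | lex | all |
| $\le h$ | nat | nat, res or lex | all |
| $\le h$ | res | nat, res or lex | I |
| $=0$ | nat | lex | IV |
| $<h$ | nat | lex | IV |

A *table* $t$ selects a permitted rule for each situation. The resulting preorder is written $t(\preceq,\omega,A)$, and we set $t(\preceq,\omega,A)={\preceq}$ for $A\in\{\emptyset,\Omega\}$. A table is *symmetric* if it selects the same rule for II and III.

There are $7\cdot4\cdot4\cdot6=672$ tables, and $7\cdot4\cdot6=168$ of them are symmetric. Lexicographic revision always uses the first row. Natural revision always uses $(\le h,\mathrm{nat},\mathrm{nat})$. Restrained revision uses $(\le h,\mathrm{res},\mathrm{res})$ in situation I and $(\le h,\mathrm{nat},\mathrm{res})$ otherwise. Every cut selects an initial segment of levels and every mode satisfies (CR1)–(CR4). Hence every rule satisfies (CR1)–(CR4).

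**Definition 7 (Canonical Operator).** Let $t,t'$ be tables. The *canonical operator* for $(t,t')$ over $\Sigma$ has as states all triples $(\preceq,\omega,f)$, where $\omega$ is a best world of $\preceq$ and $f\in\{\top,\bot\}$. The models of such a state are the best worlds if $f=\top$, and there are none if $f=\bot$.

Revision by $A$ yields the preorder $t(\preceq,\omega,A)$ if $f=\top$, and $t'(\preceq,\omega,A)$ if $f=\bot$. The new designated world is the first best world in some fixed enumeration of $\Omega$. The new flag is $\bot$ iff $A=\emptyset$.

Canonical operators are rich DP operators.

**Lemma 8.** *Let $x\in A$ and $y\notin A$, and let $a$ and $b$ be best worlds of $A$ and $\Omega\setminus A$. The comparison of $x$ and $y$ under a given rule depends only on how $\preceq$ orders $(a,b,x,y)$. Moreover, for every table $t$, every surjection $\pi:\Omega\to\Omega'$ and every $A'\subseteq\Omega'$,*
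$$\pi\big(t(\preceq,\omega,\pi^{-1}(A'))\big)=t\big(\pi(\preceq),\pi(\omega),A'\big).$$

*Proof.* Level $0$ is that of the better of $a,b$, and level $h$ is that of the worse. This gives the first claim.

The second claim is trivial for $A'\in\{\emptyset,\Omega'\}$. Otherwise, choose a $\preceq$-best world in every cell. By (CR1) and (CR2), it remains best in its cell after the revision. The chosen worlds include a best world of $\pi^{-1}(A')$ and one of its complement, and the situation is the same on both sides. Now apply the first claim, together with (CR1) and (CR2). ∎

### 5.2 Canonization

A *layout* $W$ is a non-empty finite set with a total preorder $\preceq$ and a linear order $\ll$ such that $x\prec y$ implies $x\ll y$. For a map $u$ on $W$, the layout $u(W)$ carries the images of both orders. In other words, it orders values as their $\ll$-first preimages are ordered.

The following dual Ramsey theorem is derived in the appendix from the theorem of Graham and Rothschild [9]. See [13, 22] for results of this kind on other structures.

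**Lemma 9.** *For every layout $W$, finite set $\Lambda$ and number $r$, there is a layout $V$, whose size is a power of two, with the following property. For every colouring $\chi$ of the maps $V\to\Lambda$ with $r$ colours, there is $\pi:V\to W$ with $\pi(V)=W$ as layouts, such that for $u:W\to\Lambda$ the colour $\chi(u\pi)$ depends only on the layout $u(W)$.*

**Proposition 10.** *Let $P$ be a set of postulates that is satisfied, for every signature, by some rich DP operator. Then there is a table $t$ with the following property. For every signature, every total preorder $\preceq$ on $\Omega$ and every best world $\omega$, some DP model of $P$ has a consistent state $\Psi$ with*
$${\preceq_\Psi}={\preceq}\quad\text{and}\quad{\preceq_{\Psi*A}}=t(\preceq,\omega,A)\ \text{ for all }A.$$
*The same holds for inconsistent states, with a possibly different table $t'$.*

*Proof.* The argument is the same for both kinds of state, so we consider consistent ones.

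*Step 1: A homogeneous colouring.* Let $\Lambda=\{\mathsf a,\mathsf b,\mathsf x,\mathsf y\}$. Let $\Psi$ be a state, and let $u:\Omega\to\Lambda$ take the values $\mathsf x$ and $\mathsf y$. Put $A=u^{-1}\{\mathsf a,\mathsf x\}$, and let $\chi_\Psi(u)\in\{\prec,\simeq,\succ\}$ be the comparison of $\mathsf x$ and $\mathsf y$ in $u(\preceq_{\Psi*A})$. Give all other maps the colour $\simeq$. In the coarsening at $\Psi$ along $\pi$, the colour of $u$ is $\chi_\Psi(u\pi)$.

Let $c$ be a function from the layouts on subsets of $\Lambda$ to $\{\prec,\simeq,\succ\}$. Say that $c$ is *realized* on a layout $W$ of some $\Omega$ if a DP model of $P$ has a consistent state $\Psi$ that has the preorder of $W$ and satisfies $\chi_\Psi(u)=c(u(W))$ for all $u$.

Some $c$ is realized on every such $W$. Indeed, take $V$ from Lemma 9. By richness, a model of $P$ has a consistent state with the preorder of $V$. Coarsen along the map $\pi$ that Lemma 9 provides for its colouring, and use Lemma 4. Coarsening also shows that a function realized on $W$ is realized on every image of $W$ on a set $\Omega'$.

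Let $W_n$ have $2^n$ levels with $2^n$ worlds each. Every layout $W$ with at most $2^n$ elements is an image of $W_n$. To see this, embed each level of $W$ at the beginning of the corresponding level of $W_n$. Map the embedded elements back, and map all others to the first element of $W$.

There are only finitely many functions $c$. So one of them is realized on infinitely many $W_n$, and hence on all layouts of all sets $\Omega$. Fix this $c$ and a realizing state for each layout. We take the $\ll$-first world of a layout as its designated world.

*Step 2: Reduction to four layouts.* Consider a layout and an input $\emptyset\ne A\ne\Omega$. Let $a$ and $b$ be the $\ll$-first elements of $A$ and $\Omega\setminus A$. In the posterior, the best worlds of $A$ come first, and pairs on the same side of $A$ are settled by (CR1) and (CR2). It remains to compare $x\in A$ and $y\notin A$ where $a\prec x$. By (CR2), we may assume $y=b$ or $b\prec y$. Call such a tuple $(a,b,x,y)$ a *configuration*.

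Define $u$ by sending $x$ to $\mathsf x$ and the rest of $A$ to $\mathsf a$. If $y=b$, send all of $\Omega\setminus A$ to $\mathsf y$. Otherwise, send $y$ to $\mathsf y$ and the rest of $\Omega\setminus A$ to $\mathsf b$. The posterior comparison of $x$ and $y$ is $c(u(W))$. So it depends only on how $\preceq$ and $\ll$ order the configuration.

For each situation we define a *test layout* and an input $A$. The layout has the levels $0,\dots,7$ with four worlds each. We list each level in the order $\ll$, writing $+$ for worlds in $A$ and $-$ for the others.

| situation | levels 0, 1, 2 | levels 3, …, 7 | $h$ |
|---|---|---|---|
| I | $++++$ | $+-+-$ | 3 |
| II | $+-+-$ | $+-+-$ | 0 |
| III | $-+-+$ | $-+-+$ | 0 |
| IV | $----$ | $-+-+$ | 3 |

Every configuration has an isomorphic copy in the test layout of its situation. The required levels are clearly available. The only possible ties between distinct worlds are $a\simeq b$, $x\simeq y$, $x\simeq b$ (in I) and $y\simeq a$ (in IV). The first is broken by $\ll$ as the situation prescribes, and each of the others occurs with both orientations of $\ll$.

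By Lemma 8, it therefore suffices to show that the posterior on each test layout is given by a permitted rule.

*Step 3: The test layouts.* Let $A_i$ and $B_i$ be the sets of worlds of level $i$ inside and outside $A$. We consider only non-empty such sets, and write $<$ for the strict posterior order. By (CR1) and (CR2), each of these sets stays tied, and both the $A_i$ and the $B_j$ keep their order.

Apply Step 2 to the first elements of $A_i$ and $B_j$. If $A_i$ is not the best part of $A$, its comparison with $B_j$ depends only on the order type of $(0,h,i,j)$. Note also that no $B_j$ can be tied with two different sets $A_i$.

First let $i,j>h$. For $i<j$, (CR3) gives $A_i<B_j$. For $i>j$, the comparison is constant. It is not a tie, as $A_6$, $A_7$ and $B_5$ show.

- If it is $A_i<B_j$, then $A_7<B_{h+1}$. So the levels above $h$ are ordered in mode lex.
- If it is $B_j<A_i$, consider $i=j$. By (CR4), either all $A_i$ are tied with $B_i$, or $A_i<B_i$ for all $i>h$. These are the modes nat and res.

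This determines the tail mode.

Next let $j\le h<i$. The comparison does not depend on $i$, so it is strict. Let $J$ be the set of those $j\le h$ with $B_j<A_i$. It is an initial segment of the indices of non-empty sets $B_j$. If $h\notin J$, then $A_7<B_h<B_{h+1}$, so the tail mode is lex.

In situations II–IV, the best part of $A$ is $A_h$, and all other $A_i$ have $i>h$. The indices strictly between $0$ and $h$ have the same order type. So $J$ is given by one of the cuts none, $=0$, $<h$ and $\le h$. For $h=0$, only none and $\le h$ are distinct. In each case the posterior is given by a permitted rule with head nat.

In situation I, the first non-empty $B_j$ is $B_h$. If $h\notin J$, then all of $A$ precedes its complement, which is the rule (none, nat, lex). Otherwise $B_h<A_{h+1}$. Then (CR3) gives $A_i<B_h$ for $i<h$, and by (CR4) either $A_h<B_h$ or the two are tied. This is a rule with cut $\le h$ and head res or nat.

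The four rules obtained form the table $t$. Given $\preceq$ and $\omega$, choose a layout with preorder $\preceq$ whose first element is $\omega$. Its realizing state is as required. ∎

### 5.3 Satisfiability and Axiomatizability

**Theorem 11.** *For every set $P$ of two-step postulates, the following are equivalent:*

1. *For every signature, some rich DP operator satisfies $P$.*
2. *There are tables $t,t'$ whose canonical operator satisfies $P$ for every signature.*

*If every postulate in $P$ has at most $k\ge1$ formula variables, it suffices to check (2) for signatures with at most $k$ atoms. In particular, (1) is decidable for finite $P$.*

*Proof.* Statement (2) implies (1), because canonical operators are rich DP operators.

For an AGM operator, the truth of a two-step postulate at $\Psi$ is determined by three data: whether $\Psi$ is consistent, the preorder $\preceq_\Psi$, and the preorders $\preceq_{\Psi*A}$. Assume (1), and take $t,t'$ from Proposition 10. Every state of the canonical operator for $(t,t')$ shares these data with a state of some model of $P$. This proves (2).

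Suppose that a canonical operator over more than $k$ atoms violates a postulate of $P$ at $(\preceq,\omega,f)$. By Lemma 5, so does a coarsening along some $\pi$ to $k$ atoms. By Lemma 8, the coarsened state has the same three data as the canonical state $(\pi(\preceq),\pi(\omega),f)$. Hence the canonical operator over $k$ atoms violates that postulate. As canonical operators have finitely many states, decidability follows. ∎

Thus every incompatibility between finitely many two-step postulates and rich DP revision is found by a finite test, however large the signature at which it first appears. The theorem also limits what such postulates can demand. Whenever they are satisfiable in the sense of (1), they admit an operator that, in each revision, treats the levels above $h$ in one of two extreme ways. It either reverses no strict preference among them or places all their $A$-worlds first.

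A *DP method* $m$ assigns a total preorder $m(\preceq,A)$ to every signature, total preorder $\preceq$ on $\Omega$ and $A\subseteq\Omega$. We require that (CR1)–(CR4) hold and that, for $A\ne\emptyset$, the best worlds of $m(\preceq,A)$ are $\min(A,\preceq)$. An AGM operator *follows* $m$ if ${\preceq_{\Psi*A}}=m(\preceq_\Psi,A)$ for all $\Psi$ and $A$. The method is *axiomatizable* if the AGM operators that follow it are exactly the models of some set of postulates.

**Theorem 12.** *There are exactly 168 axiomatizable DP methods, namely those given by the symmetric tables. Each of them is axiomatized by finitely many two-step postulates.*

*Proof.* Different permitted rules give different results on the test layout of their situation. So the symmetric tables define 168 different methods.

Let $P$ axiomatize $m$. For each signature, let $m$ act on the pairs $(\preceq,f)$, with flags treated as in Definition 7. This gives a rich DP operator that follows $m$ and hence satisfies $P$. Take $t$ from Proposition 10. All models of $P$ follow $m$, so
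$$t(\preceq,\omega,A)=m(\preceq,A)\quad\text{for all }\preceq,\ \omega\text{ and }A.$$
In the test layout for II, moving $\omega$ to a best world outside $A$ changes the situation to III and leaves the right-hand side unchanged. Thus $t$ is symmetric.

Conversely, let $t$ be symmetric. For consistent $\xi$ and $\eta$, the statement $\neg\xi\notin\mathrm{Bel}(\Phi*(\xi\lor\eta))$ says that the best worlds of $\xi$ are at least as good in $\Phi$ as those of $\eta$. So, for each of the finitely many ways in which a total preorder can order $(a,b,x,y)$ in Lemma 8, the following is a two-step postulate:

> If $\xi$ and $\eta$ are consistent, $\xi\models\alpha$, $\eta\models\neg\alpha$, and the best worlds of $\alpha,\neg\alpha,\xi,\eta$ are ordered in this way in $\Psi$, then the best worlds of $\xi$ and $\eta$ compare in $\Psi*\alpha$ as $t$ prescribes.

Add (R1)–(R6), (DP1) and (DP2). Operators that follow $t$ satisfy all these postulates, because revision by $\alpha$ does not change the best worlds of $\xi$ or of $\eta$. Taking $\xi$ and $\eta$ with one model each shows that every model of the postulates follows $t$. ∎

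Lemma 4 and its proof remain valid for postulates with several state variables. Hence Theorem 12 holds for that larger language as well.

**Example 13.** Read level numbers as ranks and apply the ranking revision of Darwiche and Pearl [7]. That is, lower the ranks in $A$ until their minimum is $0$, and raise all other ranks by one. This defines a DP method. On the test layout for situation I it ties $A_6$ with $B_5$, which no rule does. So no set of postulates axiomatizes this method.

## 6 Entailment and Credibility-Limited Revision

### 6.1 Stable Operators

**Theorem 14.** *Let $P$ be a finite set of postulates that contains vacuity, and let $Q$ be a postulate with at most $k\ge1$ formula variables. If some stable model of $P$ violates $Q$, then so does a stable model of $P$ with at most $k$ atoms and finitely many states. Given $P$ and $Q$, it is decidable whether such a model exists.*

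*Proof.* By Lemmas 4 and 5, only signatures with at most $k$ atoms need to be considered. Fix one, and let $d\ge1$ bound the depths of $Q$ and of the postulates in $P$.

A *profile* is a pair $(p,q)$ of maps into the subsets of $\Omega$. The map $p$ is defined on input sequences of length at most $d$, and $q$ is defined on single inputs. Reading $p(\sigma)$ as $[\![\Psi\circ\sigma]\!]$ gives a truth value to $Q$ and to each postulate in $P$. Call a set $T$ of profiles *admissible* if every $(p,q)\in T$ satisfies:

1. $p$ satisfies $P$, and $q(B)=p(B)$ whenever $\emptyset\ne p(B)\subseteq B$.
2. For each $A$ there is $(p',q')\in T$ such that $p'(\sigma)=p(A\sigma)$ for all $|\sigma|<d$, and $q'(B)\in\{q(B),\emptyset\}$ for all $B$ that decide $A$.

Given a stable model of $P$, let $p_\Psi(\sigma)=[\![\Psi\circ\sigma]\!]$. Let $q_\Psi(B)$ be the common value of $[\![\Psi\circ\sigma\circ B]\!]$ over all sequences $\sigma$ of inputs decided by $B$ such that $B$ is credible in $\Psi\circ\sigma$. Put $q_\Psi(B)=\emptyset$ if there is no such $\sigma$. The profiles $(p_\Psi,q_\Psi)$ form an admissible set.

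Conversely, take a non-empty admissible set $T$ as the set of states. Let $[\![(p,q)]\!]$ be the value of $p$ on the empty sequence, and choose $(p,q)\circ A$ according to (2). Induction gives $[\![(p,q)\circ\sigma]\!]=p(\sigma)$ for $|\sigma|\le d$. So this operator satisfies $P$.

Suppose that $B$ decides all inputs in $\sigma$ and is credible in $(p,q)\circ\sigma$. By (1), the second component of that state takes the non-empty value $[\![(p,q)\circ\sigma\circ B]\!]$ at $B$. By (2), this value equals $q(B)$. So the operator is stable.

Hence a stable model of $P$ violates $Q$ iff some admissible set has a member that violates $Q$. There are only finitely many profiles, which proves both claims. ∎

For example, whether (DP3) follows from the AGM postulates, (DP1), (DP2) and further postulates is always settled on at most two atoms. The theorem also covers agents with proper credibility limits.

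**Example 15.** Fix a threshold $\theta\in\mathbb N$. Let the states be the functions $\kappa:\Omega\to\mathbb N$ with minimum $0$, and let $[\![\kappa]\!]=\kappa^{-1}(0)$. If $A$ contains a world of rank at most $\theta$, change the ranks as in Example 13. Otherwise leave the state unchanged.

This is a credibility-limited revision operator in which worlds can both gain and lose credibility. It is stable, because inputs decided by $B$ do not change rank differences inside $B$.

### 6.2 Iteration Postulates Without Stability

The postulates of Booth et al. do not imply stability. They allow the order among newly credible worlds to depend on the input that made these worlds credible. This freedom suffices to encode the multiplication of a finite semigroup.

**Theorem 16.** *Let $\mathcal B$ be one of the following sets:*

- *(a) (CL1)–(CL6), (CLDP1), (CLDP2), (CLP) and (CLCD);*
- *(b) (R1)–(R6), (DP1), (DP3) and (DP4);*
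- *(c) (R1)–(R6), (DP2), (DP3) and (DP4).*

*There is a finite set $U$ of two-step postulates such that the set of two-step postulates entailed by $\mathcal B\cup U$ is not recursively enumerable. In case (a), this remains true if only operators are considered that leave the state unchanged on every non-credible input.*

*Proof.* By a theorem of Gurevich [10], it is undecidable whether a finite conjunction of equations between words implies a further equation in all finite semigroups. The failing implications are recursively enumerable, so the valid ones are not. By naming subwords and identifying variables, we may assume that the implication has the form
$$w:\qquad\bigwedge_{(i,j,l)\in T}x_ix_j=x_l\ \longrightarrow\ x_p=x_q .$$
We construct $U$ and postulates $Q_w$ such that $\mathcal B\cup U$ entails $Q_w$ iff $w$ holds in all finite semigroups.

*The postulates.* Fix variables $\mu_1,\dots,\mu_4$, and put $\delta=\neg(\mu_1\lor\dots\lor\mu_4)$. Let $\iota(\varphi)=\neg\varphi$ in case (b), and $\iota(\varphi)=\varphi$ otherwise. With $\varepsilon=\delta\land\neg\xi\land\neg\eta$, define
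$$\begin{aligned}
K_0(\xi)&=\mathrm{Bel}(\Psi\circ\top\circ\xi),\\
K_i(\xi)&=\mathrm{Bel}(\Psi\circ\iota(\mu_i\lor\delta)\circ\xi)&&(i=1,2),\\
K_i(\xi,\eta)&=\mathrm{Bel}(\Psi\circ\iota(\mu_i\lor\varepsilon)\circ\varepsilon)&&(i=3,4).
\end{aligned}$$
We use the following statements.

- Sp: The $\mu_i$ and $\delta$ are consistent, and the $\mu_i$ are pairwise inconsistent. Moreover, $\mu_1\in K_0(\top)$, $\mu_2\in K_0(\neg\mu_1)$ and $\mu_3\in K_0(\neg\mu_1\land\neg\mu_2)$. For $i=1,2$, we have $\delta\in K_i(\delta)$ and $K_i(\delta)\ne K_0(\delta)$.
- El$(\xi)$: $\xi$ is consistent, $\xi\models\delta$, and $K_1(\xi)=K_2(\xi)$.
- Le$(\xi,\eta)$: $\neg\xi\notin K_1(\xi\lor\eta)$.
- Eq$(\xi,\eta)$: Le$(\xi,\eta)$ and Le$(\eta,\xi)$.
- Mul$(\xi,\eta,\zeta)$: $\neg\zeta\notin K_i(\xi,\eta)$, where $i=3$ if Le$(\xi,\eta)$ and $i=4$ otherwise.

The set $U$ consists of the following postulates, each with the additional hypothesis Sp. In (U2)–(U4), there is also the hypothesis that all variables other than the $\mu_i$ satisfy El.

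- (U1) If $\xi$ is consistent and $\xi\models\delta$, then $K_1(\xi)$ and $K_2(\xi)$ are consistent and contain $\xi$.
- (U2) $\neg\delta\notin K_3(\xi,\eta)$ and $\neg\delta\notin K_4(\xi,\eta)$.
- (U3) Eq is reflexive, symmetric and transitive. If Mul$(\xi,\eta,\zeta)$, Mul$(\xi',\eta',\zeta')$, Eq$(\xi,\xi')$ and Eq$(\eta,\eta')$, then Eq$(\zeta,\zeta')$.
- (U4) If Mul$(\xi,\eta,\nu)$, Mul$(\nu,\zeta,\gamma)$, Mul$(\eta,\zeta,\nu')$ and Mul$(\xi,\nu',\gamma')$, then Eq$(\gamma,\gamma')$.

The postulate $Q_w$ uses a variable $\xi_i$ for each $x_i$ and a variable $\zeta_e$ for each $e\in T$. Its hypotheses are Sp, the statement El for all these variables, and Mul$(\xi_i,\xi_j,\zeta_e)$ and Eq$(\zeta_e,\xi_l)$ for each $e=(i,j,l)\in T$. Its conclusion is Eq$(\xi_p,\xi_q)$.

*From a counterexample to a semigroup.* Let a model of $U$ violate $Q_w$, and fix the violating values of $\Psi$ and the $\mu_i$. Let $S$ be the finite set of Eq-classes of those subsets of $\Omega$ that satisfy El. By (U1), every singleton contained in $\delta$ satisfies El. By (U2), it follows that for any two such subsets $\xi,\eta$ there is a third one $\zeta$ with Mul$(\xi,\eta,\zeta)$. By (U3) and (U4), Mul induces a well-defined associative operation on $S$. The classes of the $\xi_i$ violate $w$.

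*From a semigroup to a counterexample.* Let $w$ fail in a finite semigroup $S$. Then $|S|\ge2$. Order $S$ linearly in an arbitrary way. Choose a signature with $|\Omega|\ge3|S|+4$, and split $\Omega$ into a set $M=\{m_1,\dots,m_4\}$ of *markers* and the remainder $D$. Choose $g:D\to S$ that takes every value at least three times. Let $\ll$ be a linear order that begins with $m_1,\dots,m_4$ and then lists $D$ by increasing value of $g$.

We define a total preorder $\trianglelefteq_F$ on each $F\subseteq\Omega$. It is the restriction of $\ll$ unless $F$ is one of the following *exceptional* sets. In each of these, the marker comes strictly first.

- For $F=\{m_1\}\cup D$, the set $D$ is ordered by increasing value of $g$, and equal values are tied.
- For $F=\{m_2\}\cup D$, the set $D$ is ordered linearly by decreasing value of $g$.
- For $F=\{m_i\}\cup(D\setminus\{x,y\})$, where $i\in\{3,4\}$ and $x,y\in D$ are possibly equal with $g(x)\le g(y)$, the order is linear. Its first element of $D$ has value $g(x)g(y)$ if $i=3$, and $g(y)g(x)$ if $i=4$.

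The last choice is possible because every value is taken at least three times.

The space consists of a *root* $\Psi_0$ with $[\![\Psi_0]\!]=\{m_1\}$ and of *ordinary* states.

In cases (b) and (c), the ordinary states are the pairs $(\preceq,f)$. They are revised lexicographically, with flags as in Definition 7. The root has the preorder $\ll$. The state $\Psi_0\circ A$ is the ordinary state that places $A$ before its complement and is inconsistent iff $A=\emptyset$. In case (b), it orders $A$ by $\ll$ and the complement by $\trianglelefteq_{\Omega\setminus A}$. In case (c), it orders $A$ by $\trianglelefteq_A$ and the complement by $\ll$.

Since $\trianglelefteq_A$ and $\ll$ have the same best element in $A$, both constructions give AGM operators. Both satisfy (CR3) and (CR4). The first satisfies (CR1) and the second satisfies (CR2).

In case (a), an ordinary state is a non-empty set $C\subseteq\Omega$ with a total preorder on it, and its models are the best elements of $C$. An input that meets $C$ revises the preorder lexicographically and keeps $C$. The root has the credible set $M$, ordered by $\ll$. If $A$ meets $M$, then $\Psi_0\circ A$ is the ordinary state with credible set $A\cup M$. It orders $A$ by $\trianglelefteq_A$, followed by $M\setminus A$ in the order $\ll$. All other inputs leave the state unchanged.

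By the characterization in Section 3, (CL1)–(CL6) hold. The four iteration postulates are immediate at ordinary states. At the root:

- (CLDP1) holds because the markers in $A$ come first in $\trianglelefteq_A$, in the order $\ll$.
- (CLDP2) and (CLCD) hold because nothing changes outside $A$.
- (CLP) holds because all worlds of $A$ become credible and precede the others.

In all three cases, $K_0(X)$ has the models $\min(X,\ll)$ at the root. For non-empty $X\subseteq F$ we have
$$[\![\Psi_0\circ\iota(F)\circ X]\!]=\min(X,\trianglelefteq_F),\tag{1}$$
provided, in case (a), that $F$ meets $M$.

We claim that Sp holds exactly at the root with $\mu_i=\{m_i\}$. These values satisfy Sp by (1). At an ordinary state in which $\delta$ is credible, $K_1(\delta)=K_0(\delta)$, because $\delta$ decides the first input of both terms. At an ordinary state in which the consistent formula $\delta$ is not credible, which happens only in case (a), we have $\delta\notin K_1(\delta)$. So Sp fails at all ordinary states.

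Now assume Sp at the root, and put $F_i=\mu_i\cup\delta$ for $i=1,2$. In case (a), $\delta\in K_i(\delta)$ forces $F_i$ to meet $M$. So (1) applies in all cases, and $K_i(\delta)\ne K_0(\delta)$ shows that $F_i$ is exceptional. If $\delta$ contained a marker, this marker would be the only model of both $K_1(\delta)$ and $K_0(\delta)$. Hence $\delta\subseteq D$, and $\mu_1$ and $\mu_2$ contain exactly one marker each.

The three conditions on $K_0$ now give, in turn, $m_1\in\mu_1$, $m_2\in\mu_2$ and $m_3\in\mu_3$. Consequently $F_i=\{m_i\}\cup D$ for $i=1,2$, and $\delta=F_1\cap F_2=D$. As the $\mu_i$ are disjoint and non-empty, $\mu_i=\{m_i\}$ follows for all $i$. This proves the claim.

For these values, (U1) follows from (1). Let $X\subseteq D$ be non-empty. The models of $K_1(X)$ are all elements of $X$ of least value, while $K_2(X)$ has a single model, which has greatest value. So El holds exactly for the singletons in $D$. On these, Le and Eq express $g(x)\le g(y)$ and $g(x)=g(y)$. Furthermore, Mul$(\{x\},\{y\},\{z\})$ holds for exactly one $z\in D$, and this $z$ satisfies $g(z)=g(x)g(y)$. Thus (U2)–(U4) hold, and a violation of $w$ in $S$ yields a violation of $Q_w$.

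Finally, the operator constructed in case (a) ignores non-credible inputs. This gives the last sentence of the theorem. ∎

**Corollary 17.** *Let $\mathcal D$ be a subset of $\{\text{(DP1)},\dots,\text{(DP4)}\}$. Consider the problem whether (R1)–(R6), $\mathcal D$ and a given finite set of postulates entail a given postulate. This problem is decidable if and only if $\mathcal D$ contains both (DP1) and (DP2).*

*Proof.* If $\mathcal D$ contains both, all models are stable and satisfy vacuity, so Theorem 14 applies. Otherwise $\mathcal D$ is contained in the set of case (b) or case (c) of Theorem 16, and the missing postulates can be added to the given finite set. ∎

## 7 Conclusion

We studied satisfiability, axiomatizability and entailment for the postulates of Definition 1. For rich DP revision, a finite list of operators decides the satisfiability of two-step postulates over all signatures. Exactly 168 DP methods are axiomatizable. Entailment is decidable for stable operators with vacuity, including stable extended credibility-limited operators. Under the iteration postulates of Booth et al., no effective proof system derives exactly the valid consequences of all finite sets of postulates.

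Two questions remain. Theorem 11 is proved for two-step postulates only, and we have not determined whether satisfiability over all signatures is decidable for greater depth. We also have not classified the axiomatizable methods of stable credibility-limited revision.

## References

1. Alchourrón, C.E., Gärdenfors, P., Makinson, D.: On the logic of theory change: Partial meet contraction and revision functions. J. Symb. Log. 50(2), 510–530 (1985)
2. Booth, R., Chandler, J.: On strengthening the logic of iterated belief revision: Proper ordinal interval operators. In: KR 2018, 210–219
3. Booth, R., Fermé, E., Konieczny, S., Pino Pérez, R.: Credibility-limited revision operators in propositional logic. In: KR 2012
4. Booth, R., Meyer, T.: Admissible and restrained revision. J. Artif. Intell. Res. 26, 127–151 (2006)
5. Boutilier, C.: Iterated revision and minimal change of conditional beliefs. J. Philos. Log. 25(3), 263–305 (1996)
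6. Chandler, J., Booth, R.: Elementary iterated revision and the Levi identity. arXiv:1907.01224 (2019)
7. Darwiche, A., Pearl, J.: On the logic of iterated belief revision. Artif. Intell. 89, 1–29 (1997)
8. Geist, C., Endriss, U.: Automated search for impossibility theorems in social choice theory: Ranking sets of objects. J. Artif. Intell. Res. 40, 143–174 (2011)
9. Graham, R.L., Rothschild, B.L.: Ramsey's theorem for $n$-parameter sets. Trans. Amer. Math. Soc. 159, 257–292 (1971)
10. Gurevich, Y.: The word problem for certain classes of semigroups. Algebra i Logika 5(5), 25–35 (1966)
11. Haldimann, J., Beierle, C.: Model transformations for ranking functions and total preorders. arXiv:2203.14018 (2022)
12. Hansson, S.O., Fermé, E., Cantwell, J., Falappa, M.: Credibility limited revision. J. Symb. Log. 66(4), 1581–1596 (2001)
13. Mašulović, D.: Dual Ramsey theorems for relational structures. arXiv:1707.09544 (2017)
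14. Nayak, A.C., Pagnucco, M., Peppas, P.: Dynamic belief revision operators. Artif. Intell. 146(2), 193–228 (2003)
15. Ramsey, F.P.: On a problem of formal logic. Proc. London Math. Soc. 30, 264–286 (1930)
16. Sauerwald, K.: Credibility-limited revision for epistemic spaces. arXiv:2409.07119 (2024)
17. Sauerwald, K., Beierle, C.: Iterated belief change, computationally. arXiv:2202.08856 (2022)
18. Sauerwald, K., Haldimann, J.: Whiwap: Checking iterative belief changes. CEUR Workshop Proceedings 2445 (2019)
19. Sauerwald, K., Kern-Isberner, G., Beierle, C.: On limited non-prioritised belief revision operators with dynamic scope. arXiv:2108.07769 (2021)
20. Sauerwald, K., Thimm, M.: The realizability of revision and contraction operators in epistemic spaces. arXiv:2407.20918 (2024)
21. Schwind, N., Konieczny, S., Pino Pérez, R.: On the representation of Darwiche and Pearl's epistemic states for iterated belief revision. In: KR 2022, 320–330
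22. Solecki, S.: Dual Ramsey theorem for trees. arXiv:1502.04442 (2015)
23. Turán, G., Yaggie, J.: Characterizability in belief revision. In: IJCAI 2015. See also arXiv:1403.6512

## Appendix A. Full Proof of Lemma 9

Write $[n]=\{1,\dots,n\}$, and regard words of length $n$ as maps on $[n]$. A surjection $[N]\to[n]$ is *rigid* if the values $1,\dots,n$ first occur in this order. Rigid surjections are closed under composition.

The theorem of Graham and Rothschild [9] states the following. Given $k\le n$ and $r$, let $N$ be sufficiently large. Then for every $r$-colouring of the rigid surjections $[N]\to[k]$ there is a rigid surjection $\rho:[N]\to[n]$ such that all $f\rho$, with $f:[n]\to[k]$ rigid, have the same colour.

For a word $s$, let $\mathrm{red}(s)$ be obtained by keeping only the first occurrence of each letter. Every word $s$ is uniquely of the form $ef$, where $e=\mathrm{red}(s)$ and $f$ is a rigid surjection. Apply the theorem once for each repetition-free word $e$ of length at most $n$, and compose the resulting surjections. This gives:

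**(GR)** *For every finite alphabet $\Lambda$, all $n$ and $r$, and all sufficiently large $N$, the following holds. For every $r$-colouring $\chi$ of $\Lambda^N$ there is a rigid surjection $\rho:[N]\to[n]$ such that, for $s\in\Lambda^n$, the colour $\chi(s\rho)$ depends only on $\mathrm{red}(s)$.*

*Proof of Lemma 9.* Let $W=[n]$ with $\ll$ the natural order, and let its levels end at $n_1<\dots<n_m=n$.

*Step 1: A list of words.* For $j\in[m]$, let *block* $j$ be the following list of words of length $n$ over $W$. It begins with the *leading word* $1\,2\cdots n_j\,1\cdots1$ and continues with all words in $[n_j]^n$ in lexicographic order. Let $z_1,\dots,z_\ell$ be the concatenation of the blocks $1,\dots,m$.

Let $\Gamma=\{\mathrm{red}(s):s\in\Lambda^n\}$. For $u:W\to\Lambda$, consider the word
$$s_u=\big(\mathrm{red}(uz_1),\dots,\mathrm{red}(uz_\ell)\big)\in\Gamma^\ell .$$
We claim that $\mathrm{red}(s_u)$ depends only on the layout $u(W)$.

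Put $\Lambda_j=u([n_j])$, ordered by first occurrence. The leading word of block $j$ contributes the increasing enumeration of $\Lambda_j$. For $v\in\Lambda_j^n$, the lexicographically first $z\in[n_j]^n$ with $uz=v$ is obtained by replacing each letter by its first preimage. This replacement preserves the order. So, after the leading word, the words $v\in\Lambda_j^n$ first appear in lexicographic order.

Hence the reduction of the part of $s_u$ that belongs to block $j$ is determined by the ordered set $\Lambda_j$. If $\Lambda_j=\Lambda_{j-1}$, this part contributes no new letter. The distinct sets $\Lambda_j$ are exactly the non-empty unions of initial levels of $u(W)$. This proves the claim.

*Step 2: The layout $V$.* Choose $M$ by (GR) for the alphabet $\Gamma$, length $\ell$ and $r$ colours. Then choose $N_1,\dots,N_M$ in turn, where $N_i$ is given by (GR) for the alphabet $\Lambda$, length $n$ and
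$$r^{\,|\Lambda|^{N_1+\dots+N_{i-1}+(M-i)n}}$$
colours. Increase $N_M$ until $N_1+\dots+N_M$ is a power of two that is at least $2$. Let $V$ consist of the pairs $(i,v)$ with $i\in[M]$ and $v\in[N_i]$. Its preorder compares the first components, and its linear order is lexicographic. A map $V\to\Lambda$ is a tuple of words of lengths $N_1,\dots,N_M$.

*Step 3: The map $\pi$.* Let $\chi$ be given. We choose rigid surjections $\rho_i:[N_i]\to[n]$ for $i=M,\dots,1$. At stage $i$, colour $v\in\Lambda^{N_i}$ by the function
$$(v_1,\dots,v_{i-1},s_{i+1},\dots,s_M)\ \mapsto\ \chi(v_1,\dots,v_{i-1},v,s_{i+1}\rho_{i+1},\dots,s_M\rho_M),$$
where $v_j\in\Lambda^{N_j}$ and $s_j\in\Lambda^n$, and apply (GR).

Afterwards, $\chi(s_1\rho_1,\dots,s_M\rho_M)$ does not change when one $s_i$ is replaced by a word with the same reduction. So it defines a colouring $\bar\chi$ of $\Gamma^M$. By (GR), there is a rigid surjection $\rho:[M]\to[\ell]$ such that $\bar\chi(s\rho)$ depends only on $\mathrm{red}(s)$. Define
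$$\pi(i,v)=z_{\rho(i)}(\rho_i(v)).$$
Then $\chi(u\pi)=\bar\chi(s_u\rho)$, and by Step 1 this depends only on $u(W)$.

It remains to check that $\pi(V)=W$ as layouts. Let $i_j$ be the first index that $\rho$ maps to the position of the leading word of block $j$. As $\rho$ is rigid, we have $i_1<\dots<i_m$, and all indices below $i_j$ are mapped into earlier blocks. So the elements of $[n_j]\setminus[n_{j-1}]$, where $n_0=0$, first occur as values of $\pi$ at pairs $(i_j,v)$. As $\rho_{i_j}$ is rigid, they first occur there in increasing order. Thus both orders of $\pi(V)$ agree with those of $W$. ∎
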